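# Rate Lifting for Monotone Inclusions Stops at Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grimmer showed that in convex minimization, a method's rate under Hölder growth with exponent $p$ implies a rate for the same method under every weaker exponent $q>p$, and under no growth at all. We determine how far this principle extends to maximal monotone inclusions, which include convex-concave saddle point problems. For growth around a unique solution, bounded runs, and guarantees on the method's own iterates, lifting is valid for all methods if and only if $q<2$. In that range it raises the condition number to the power $(2-p)/(2-q)$, and this power is optimal. For every $q\ge2$ and $p<q$, we give a relaxed proximal point method that has a polynomial rate under exponent $p$ but fails to converge on a three-variable saddle point problem with exponent $q$. In particular, linear convergence under an error bound does not imply convergence in general. Our estimates also give the tight cost of a constant-factor reduction in distance for three classical methods when $q<2$.

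## 1 Introduction

Growth bounds play the same role for saddle point problems and splitting methods as they do in minimization: they turn slow guarantees into fast ones. Consider the inclusion
$$0\in A(x)$$
for a maximal monotone operator $A$ on $\mathbb R^n$ with a zero $x^*$. We write $(x,g)\in A$ when $g\in A(x)$. We say $A$ has *$(\alpha,p)$-growth*, for $\alpha>0$ and $p\ge1$, if
$$\|g\|\ge\alpha\|x-x^*\|^{p-1}\qquad\text{for all }(x,g)\in A\text{ with }x\ne x^*.\tag{1}$$
When $A=\partial F$, this is the bound $F(x)\ge F(x^*)+\alpha\|x-x^*\|^p$ up to a factor $p$ in $\alpha$. The case $p=1$ is sharpness. The quadratic case $p=2$ is the usual error bound, or metric subregularity.

We call $x$ an *$\epsilon$-solution* if $\|x-x^*\|\le\epsilon$. If $L$ bounds the operator values that a method sees, the associated *condition number* is
$$\kappa=\frac{L}{\alpha\epsilon^{p-1}}.$$

Grimmer [8] proved that for minimization, assuming growth costs no generality. Until a method succeeds, it cannot distinguish $F$ from the maximum of $F$ and a suitable growth bound. Hence a rate for exponent $p$ gives a rate for each $q>p$ at the same condition number, and also a rate without growth. Operators have no pointwise maximum, so it is unclear whether the many analyses of inclusions under error bounds (for example [5, 12, 17]) are equally general.

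We show that lifting survives exactly when $q<2$, and we find its cost there. This cost is visible in classical methods. The *relaxed proximal point method*, with $\rho>0$ and $\theta_k\in[0,2]$, iterates
$$x_k=(I+\rho A)^{-1}z_k,\qquad g_k=(z_k-x_k)/\rho,\qquad z_{k+1}=z_k-\theta_k\rho g_k.\tag{2}$$
It is the *Proximal Point Method* when $\theta_k=1$ and the *Reflection Method* when $\theta_k=2$. The *Forward Method* iterates $x_{k+1}=x_k-\gamma_kg_k$ with $g_k\in A(x_k)$.

The table gives the worst-case number of iterations needed to go from distance $D$ to distance $D/8$, for fixed $q$ and large $\kappa$. In the first two rows $L=D/\rho$. In the last row $L$ bounds $A$ on the ball $B(x^*,D)$.

| Method | $q=1$ | $1<q<2$ | $q=2$ |
|---|---|---|---|
| Proximal Point | $\Theta(\kappa)$ | $\Theta(\kappa^{2/(3-q)})$ | $\Theta(\kappa^2)$ |
| Reflection | $\Theta(\kappa)$ | $\Theta(\kappa^{1/(2-q)})$ | $\infty$ |
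| Forward, best stepsizes | $\Theta(\kappa^2)$ | $\Theta(\kappa^{2/(2-q)})$ | $\infty$ |

Sections 2 and 4 prove these entries. The outer columns are essentially folklore. If lifting were lossless, the exponents could not increase along a row.

### 1.1 Lifting Rates for Monotone Inclusions

We adapt the three assumptions of [8] to a method $\mathtt{fom}$ for inclusions.

- **(A1)** Iteration $k$ selects $z_k$ and $\rho_k\ge0$ using only the starting point $z_0$ and the pairs $\{(x_j,g_j)\}_{j<k}$. It then receives some $(x_k,g_k)\in A$ with $x_k+\rho_kg_k=z_k$. Any sequence that can arise this way is a *run*.
- **(A2)** The run has $\|z_0-x^*\|\le D$, $\|x_k-x^*\|\le D$ and $\|g_k\|\le L$.
- **(A3)** For a fixed $p\ge 1$, if $A$ has $(\alpha,p)$-growth, then every run $\{(x_k,g_k)\}_{k=0}^T$ that obeys (A2) and contains no $\epsilon$-solution has $T<K(D,L,\epsilon,\alpha)$.

Assumption (A1) covers both forward evaluations ($\rho_k=0$) and resolvent evaluations ($\rho_k>0$).

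**Standard Facts.** We use the following results; see [1].

- *Minty's theorem.* For any $\mu>0$, an operator is maximal monotone exactly when $x+\mu g\mapsto x-\mu g$, taken over its pairs, is a nonexpansive map defined on all of $\mathbb R^n$.
- *Kirszbraun's theorem.* A nonexpansive map from a subset of $\mathbb R^m$ to $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^m$.
- Every monotone operator has a maximal monotone extension. A sum of two maximal monotone operators is maximal if the domain of one meets the interior of the domain of the other.

In proofs we place $x^*$ at the origin.

Condition (1) controls only the length of $g$. Below quadratic growth, it also controls the direction.

**Lemma 1.1.** *If $A$ has $(\alpha,q)$-growth with $1\le q<2$, then every $(x,g)\in A$ with $x\neq x^*$ has*
$$\alpha\|x-x^*\|\le 2\langle g,x-x^*\rangle^{2-q}\,\|g\|^{q-1}.$$

*Proof.* Let $w=x/\|x\|$ and $\sigma=\langle g,w\rangle\ge0$. For $t,\mu>0$, take $(y,h)\in A$ with $y+\mu h=\mu tw$. Since $\langle y,h\rangle\ge0$, we have $\|h\|\le t$.

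If $q=1$ and $t<\alpha$, then (1) forces $y=0$ and so $h=tw$. Monotonicity gives $\sigma\ge t$. Hence $\sigma\ge\alpha$, which suffices.

If $q>1$, then $\|y\|\le(t/\alpha)^{1/(q-1)}$, so $h\to tw$ as $\mu\to\infty$. Monotonicity gives $\langle h-g,x\rangle\le\|h-g\|\|y\|$. In the limit,
$$(t-\sigma)\|x\|\le\|g-tw\|\,(t/\alpha)^{1/(q-1)}.$$
Because $1/(q-1)>1$, letting $t\to0$ rules out $\sigma=0$. Now take $t=2\sigma$, for which $\|g-tw\|=\|g\|$. This gives $\sigma\|x\|\le\|g\|(2\sigma/\alpha)^{1/(q-1)}$, which rearranges to the claim. ∎

**Theorem 1.2 (Lifting Below Quadratic Growth).** *Let $1\le p<q<2$ and let $\mathtt{fom}$ satisfy (A1) and (A3). Suppose $A$ has $(\alpha,q)$-growth, and set $\kappa=L/(\alpha\epsilon^{q-1})$. Then any run obeying (A2) reaches an $\epsilon$-solution by iteration $\lceil K(D,L,\epsilon,\tilde\alpha)\rceil$, where*
$$\tilde\alpha=\frac{L}{\tilde\kappa\,\epsilon^{p-1}},\qquad \tilde\kappa=5(2\kappa)^{\frac{2-p}{2-q}}.$$

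*Proof.* Set $\omega=L/\epsilon$, $r=\epsilon(2\kappa)^{-1/(2-q)}$ and $s=\omega r$. Then
$$\alpha=2s^{2-q}\omega^{q-1}=2s/r^{q-1},\qquad \tilde\alpha=s/(5r^{p-1}).$$
We construct a maximal monotone $\tilde A$ with $(\tilde\alpha,p)$-growth at the origin that contains every $(x,g)\in A$ with $\|g\|\le\omega\|x\|$. This proves the theorem. Indeed, a run with no $\epsilon$-solution consists of such pairs, so it is also a run on $\tilde A$ and (A3) bounds its length.

*Construction.* Give each $(x,g)\in A$ the height
$$\eta=2\sqrt{\max\{0,\ s\|x\|-\langle g,x\rangle\}/\omega}.$$
By Lemma 1.1, $\|g\|\le\omega\|x\|$ implies $\langle g,x\rangle\ge s\|x\|$, so these pairs have height zero. Adjoin the *core pairs* $(0,b)$ with $\|b\|\le s$, also at height zero. Over all of these pairs, define a map from a subset of $\mathbb R^{n+1}$ to $\mathbb R^n$ by
$$\Phi(x+g/\omega,\ \eta)=x-g/\omega.$$

For any two pairs, the squared distance between inputs minus the squared distance between outputs is
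$$(\eta-\eta')^2+4\langle g-g',x-x'\rangle/\omega.$$
This is nonnegative for two pairs of $A$ and zero for two core pairs. For one of each, it is at least $\eta^2-4(s\|x\|-\langle g,x\rangle)/\omega\ge0$.

So $\Phi$ is well defined and nonexpansive, and Kirszbraun's theorem extends it to $\mathbb R^{n+1}$. By Minty's theorem,
$$\tilde A=\left\{\left(\tfrac12(z+\Phi(z,0)),\ \tfrac\omega2(z-\Phi(z,0))\right):z\in\mathbb R^n\right\}$$
is maximal monotone. It contains every pair of height zero, including $(0,0)$.

*Growth.* Take $(\tilde x,\tilde g)\in\tilde A$ with $\tilde x\ne0$. Put $t=\|\tilde x\|/r$ and $m=\|\tilde g\|/s$. We must show $m\ge t^{p-1}/5$. Monotonicity against the core pairs gives $m\ge1$.

Let $(x,g)\in A$ satisfy $x+g/\omega=\tilde x+\tilde g/\omega=:z$, and let $\eta$ be its height. Comparing $\Phi(z,0)$ with $\Phi(z,\eta)$ gives
$$\|\tilde x-x\|=\|\tilde g-g\|/\omega\le\eta/2\le\sqrt{r\|x\|}.$$
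If $\eta=0$, then $(\tilde x,\tilde g)\in A$, so $m\ge\max\{1,2t^{q-1}\}\ge t^{p-1}$.

If $\eta>0$, then $\|g\|>\omega\|x\|$. Writing $a=\|x\|/r$, we get $m\ge a-\sqrt a$ and
$$t\le a+\sqrt a\le3(a-\sqrt a)+2\le5m.$$
Hence $m\ge\max\{1,t/5\}\ge t^{p-1}/5$. ∎

The next two theorems show that neither the exponent nor the range of $q$ can be improved.

**Theorem 1.3 (Optimality of the Exponent).** *For any $1\le p<q<2$ and $\kappa\ge16$, Theorem 1.2 becomes false if $\tilde\kappa$ is replaced by any positive number below*
$$\tfrac16(\kappa/16)^{\frac{2-p}{2-q}}.$$
*The reflection method on a two-variable saddle point problem is a counterexample.*

**Theorem 1.4 (No Lifting To Quadratic Growth or Beyond).** *For any $q\ge2$ and $1\le p<q$, there is a rule for choosing $\theta_k\in\{1,2\}$ in (2), with $\rho=1$, that has the following properties.*

1. *The method satisfies (A1). It satisfies (A2) with $D=L=\|z_0-x^*\|$ on every maximal monotone operator with a zero.*
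2. *It satisfies (A3) with $K$ bounded by a polynomial in $D,L,1/\epsilon,1/\alpha$. For $p=2$ and $\epsilon<D$, one may take*
$$K=\lceil\alpha^{-2}\rceil+\frac{2\log(D/\epsilon)}{\log(1+\alpha^2)}.$$
3. *The operator of the saddle point problem*
$$\min_{|u_1|\le1,\ v\in\mathbb R}\ \max_{|u_2|\le1}\ u_1u_2+|v|^q/q\tag{3}$$
*has $(2^{1-q},q)$-growth. Yet from every start $z_0=(u,v)$ with $0<\|u\|\le1$ and $0<v\le1$, the method has $\inf_k\|x_k-x^*\|>0$ and $\inf_k\|g_k\|>0$.*

Theorem 1.4 also rules out lifting to the setting without growth, for every $p$. This holds whether accuracy is measured by distance or by residual.

**What Averaging Recovers.** A general guarantee does follow if we may average the iterates and measure accuracy by a gap function. The weights below form an accuracy certificate in the sense of Nemirovski, Onn and Rothblum [14].

**Theorem 1.5 (Lifting To an Average).** *Let $\mathtt{fom}$ satisfy (A1) and (A3). Consider a run obeying (A2) on any maximal monotone $A$ with a zero. If $T\ge K(3D,L,\epsilon/L,\epsilon/(3D)^p)$, then some convex combination $\bar x$ of $x_0,\dots,x_T$ has*
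$$\langle h,\bar x-y\rangle\le\epsilon\qquad\text{for all }(y,h)\in A\text{ with }\|y-z_0\|\le D.$$

*Proof.* By monotonicity, it suffices to find convex weights with $\sum_k\lambda_k\langle g_k,x_k-y\rangle\le\epsilon$ for all $y\in B(z_0,D)$. If there are none, the minimax theorem gives a single $y\in B(z_0,D)$ with $\langle g_k,x_k-y\rangle>\epsilon$ for all $k\le T$. In particular $\epsilon/L<\|x_k-y\|\le3D$.

The run together with the pairs $(y,b)$, $\|b\|\le\epsilon/(3D)$, is then monotone. Extend it to a maximal monotone operator and add the normal cone of $B(y,3D)$. The result contains the run and has a zero at $y$. Each of its pairs with $x\neq y$ has $\|g\|\ge\epsilon/(3D)$ and $\|x-y\|\le3D$. So it has $(\epsilon/(3D)^p,p)$-growth at $y$, contradicting (A3). ∎

**Scope of the Results.** Like the main statements of [8], Theorem 1.2 measures growth from a single point. We do not prove a version for growth away from a solution set. The counterexample for $p\ge2$ does cover that setting, since its rate holds with $\operatorname{dist}(x,A^{-1}(0))$ in place of $\|x-x^*\|$.

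**Earlier Work.** Lifting by an indistinguishable auxiliary problem is due to Grimmer [8], who extended it to Hölder smooth and constrained minimization in [9]. We know of no earlier treatment for inclusions.

Condition (1) goes back to Rockafellar [17] and Luque [12]. For $q<2$ it is a form of higher-order subregularity [13], and the proximal point method is known to converge superlinearly. The standard recurrence behind that result gives $O(\kappa^2)$ iterations for a constant-factor reduction, which Theorem 4.1 improves to the tight order. Park and Ryu [15] assume a lower bound on $\langle g,x-x^*\rangle$, whereas Lemma 1.1 derives one from (1).

Rotations are standard hard instances for inclusions; see Gu and Yang [10]. Adding a dimension to keep a Kirszbraun extension close to a given map is a device we borrow from Kopecká [11]; see also Ciosmak [4].

Section 2 proves Theorem 1.3 and the case $p<2$ of Theorem 1.4. Section 3 proves the case $p\ge2$, and Section 4 completes the table.

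## 2 Application to the Reflection Method

The reflection method is Peaceman–Rachford splitting [16] with one operator equal to zero. We check the first two assumptions for the whole family (2), studied by Eckstein and Bertsekas [6].

**Verifying (A1) and (A2).** Each iteration makes one resolvent call, so (A1) holds whenever $\theta_k$ depends only on the observed pairs. Since $z_k=x_k+\rho g_k$, expanding the square gives
$$\|z_k\|^2-\|z_{k+1}\|^2=2\theta_k\rho\langle g_k,x_k\rangle+\theta_k(2-\theta_k)\rho^2\|g_k\|^2\ge0.\tag{4}$$
Also $\|x_k\|^2+\rho^2\|g_k\|^2\le\|z_k\|^2$. Thus (A2) holds with $D=\|z_0-x^*\|$ and $L=D/\rho$.

**Verifying (A3) with $p<2$.** Let $\kappa=L/(\alpha\epsilon^{p-1})$. By Lemma 1.1, any pair with $\|x\|>\epsilon$ and $\|g\|\le L$ has
$$\langle g,x\rangle\ge L\epsilon\,(2\kappa)^{-1/(2-p)}.\tag{5}$$
Summing (4) with $\theta_k=2$ establishes (A3) with
$$K=\frac{D^2}{4\rho L\epsilon}(2\kappa)^{1/(2-p)}.\tag{6}$$
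Applying Theorem 1.2 to the case $p=1$ of (6) recovers all the other cases up to a factor of ten.

**A Matching Lower Bound.** Let $J(u_1,u_2)=(u_2,-u_1)$. For $\omega,r>0$, define
$$S_{\omega,r}=3\omega J+\omega r\,\partial\|\cdot\|_1.$$
This is the operator of the saddle function $\omega(3u_1u_2+r|u_1|-r|u_2|)$. Its pairs have $\langle g,x\rangle=\omega r\|x\|_1$ and $\|g-3\omega Jx\|\le2\omega r$.

For $x\ne0$, the first fact gives $\|g\|\ge\omega r$. The second then gives $3\omega\|x\|\le\|g\|+2\omega r\le3\|g\|$. So $\|g\|\ge\omega\max\{r,\|x\|\}$, and $S_{\omega,r}$ has $(\omega r^{2-q},q)$-growth for every $q\in[1,2]$. All of its pairs satisfy
$$\|g\|\le\omega(2r+3\|x\|),\qquad\langle g,x\rangle\le2\omega r\|x\|\le2r\|g\|.\tag{7}$$

**Theorem 2.1.** *Let $1\le q<2$, $\epsilon\le D/8$, $L=D/\rho$ and $\kappa=L/(\alpha\epsilon^{q-1})\ge16$. There is an $S_{\omega,r}$ with $(\alpha,q)$-growth on which the reflection method, started at distance $D$, finds an $\epsilon$-solution $x_k$ only when*
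$$k\ge\frac{D}{12\epsilon}(\kappa/16)^{1/(2-q)}.$$

*Proof.* Take $\omega=L/(16\epsilon)$ and $r=\epsilon(16/\kappa)^{1/(2-q)}\le\epsilon$, so that $\omega r^{2-q}=\alpha$. If $\|x_k\|\le\epsilon$, then (7) gives $\|z_k\|\le\epsilon+5\rho\omega\epsilon\le D/2$. By (4) and (7), each iteration $j$ lowers $\|z_j\|^2$ by at most $8r\rho\|g_j\|\le8rD$. Hence $k\ge3D/(32r)\ge D/(12r)$. ∎

*Proof of Theorem 1.3.* Suppose Theorem 1.2 held with some $\tilde\kappa<\frac16(\kappa/16)^{(2-p)/(2-q)}$. Applied to (6) with $L=D/\rho$, it would give an $\epsilon$-solution by iteration $\lceil cD/\epsilon\rceil$, where
$$c=\tfrac14(2\tilde\kappa)^{1/(2-p)}<\tfrac1{12}(\kappa/16)^{1/(2-q)}.$$
This contradicts Theorem 2.1 once $D/\epsilon$ is large. ∎

**Failure at $q\ge2$.** Let $N$ be the normal cone of $[-1,1]^2$. The operator of (3) is
$$A_q(u,v)=\left(Ju+N(u),\ |v|^{q-2}v\right).$$
We claim $\|Ju+n\|\ge\|u\|_\infty$ for all $n\in N(u)$. This is clear in the interior of the square. On the boundary, rotational symmetry reduces us to $u=(1,t)$ with $-1<t\le1$. If $t<1$, the second coordinate of $Ju+n$ is $-1$. If $t=1$, the first coordinate is at least $1$.

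Since $\|u\|_\infty\le1$ and $q\ge2$, every $(x,g)\in A_q$ therefore has $\|g\|\ge\|x\|_\infty^{q-1}\ge(\|x\|/2)^{q-1}$. This is the growth claimed in Theorem 1.4.

Now run (2) on $A_q$ with $\rho=1$ and $\theta_k\in\{1,2\}$, from a start as in Theorem 1.4. From here on, subscripts index iterations. Write $z_k=(u_k,v_k)$ and $x_k=(\xi_k,\nu_k)$ in $\mathbb R^2\times\mathbb R$. Inductively $\|u_k\|\le1$, so $\xi_k=\frac12(I-J)u_k$ lies in the interior of the square, and
$$u_{k+1}=\begin{cases}\frac12(I-J)u_k&\text{if }\theta_k=1,\\ -Ju_k&\text{if }\theta_k=2.\end{cases}\tag{8}$$
The first map rotates by $45^\circ$ and scales by $1/\sqrt2$. The second rotates by $90^\circ$ in the same direction.

The first block of $g_k$ is $J\xi_k$, so both $\|x_k\|$ and $\|g_k\|$ are at least $\|u_k\|/\sqrt2$. Thus *part 3 of Theorem 1.4 holds for any rule that takes $\theta_k=2$ for all large $k$ on these runs.* Together with (6), this proves Theorem 1.4 for $p<2$.

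## 3 Application to Adaptive Over-Relaxation

Fix $2\le p<q$ and $\rho=1$. Pure reflection no longer satisfies (A3), since growth with $p\ge2$ permits rotations. We instead double the step only when the observed data prove that the problem is badly conditioned.

### 3.1 Defining the Method

The test is built from aggregates, as in bundle methods. Convex weights $\lambda$ on $\{0,\dots,k\}$ define the *aggregate*
$$\bar x=\sum_j\lambda_jx_j,\qquad\bar g=\sum_j\lambda_jg_j,\qquad e=\tfrac12\sum_{i,j}\lambda_i\lambda_j\langle g_i-g_j,x_i-x_j\rangle\ge0.$$
For every $(y,h)\in A$,
$$\langle\bar g-h,\bar x-y\rangle+e=\sum_j\lambda_j\langle g_j-h,x_j-y\rangle\ge0.\tag{9}$$
This is the transportation formula of Burachik, Sagastizábal and Svaiter [3].

Given two aggregates $(\bar x,\bar g,e)$ and $(\bar x',\bar g',e')$ with $\bar g'\ne0$, set
$$d=\frac{\langle\bar g',\bar x-\bar x'\rangle-e'}{\|\bar g'\|}-\sqrt e.$$
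Let $\hat\alpha_k$ be the infimum of $(\|\bar g\|+\sqrt e)/d^{p-1}$ over all such choices with $d>0$, where $\inf\emptyset=\infty$. The method uses
$$\theta_k=\begin{cases}2&\text{if }\hat\alpha_k<(k+1)^{-a},\\1&\text{otherwise,}\end{cases}\qquad\text{where }a=\frac{q-p}{2(q-2)}.\tag{10}$$
When $p=2$ we have $a=1/2$, so one method serves for every $q>2$.

### 3.2 Convergence Under Growth

Assumptions (A1) and (A2) were verified in Section 2. For (A3), we show that $\hat\alpha_k$ never underestimates the growth coefficient. The first step is the usual Brøndsted–Rockafellar argument [2].

**Lemma 3.1.** *Let $X^*=A^{-1}(0)$. If $\|g\|\ge\alpha\operatorname{dist}(x,X^*)^{p-1}$ for all $(x,g)\in A$, then $\hat\alpha_k\ge\alpha$ for all $k$.*

*Proof.* Consider two aggregates with $d>0$. Take $(y,h)\in A$ with $y+h=\bar x+\bar g$. Then (9) gives $\|y-\bar x\|=\|h-\bar g\|\le\sqrt e$.

For any zero $x^\circ$, applying (9) to the second aggregate and the pair $(x^\circ,0)$ gives
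$$\|\bar g'\|\|\bar x-x^\circ\|\ge\langle\bar g',\bar x-x^\circ\rangle\ge\langle\bar g',\bar x-\bar x'\rangle-e'.$$
Hence $\operatorname{dist}(y,X^*)\ge d$, and so $\alpha d^{p-1}\le\|h\|\le\|\bar g\|+\sqrt e$. ∎

**Verifying (A3).** By Lemma 3.1, every $k\ge k_1=\lceil\alpha^{-1/a}\rceil$ has $\theta_k=1$ and so $z_{k+1}=x_k$. Let $d_k=\operatorname{dist}(z_k,X^*)\le D$. Applying (4) at the zero nearest to $z_k$ gives
$$d_{k+1}^2+\alpha^2d_{k+1}^{2p-2}\le d_k^2\qquad\text{for }k\ge k_1.$$
Summing establishes (A3) with $K=k_1+D^2/(\alpha^2\epsilon^{2p-2})$. When $p=2$, each of these steps divides $d_k^2$ by at least $1+\alpha^2$. This proves part 2 of Theorem 1.4.

### 3.3 Failure Under Weaker Growth

On problem (3), aggregation cancels the rotating coordinates at no cost in $e$. The method therefore learns that the problem is flat near $x^*$ without ever coming near $x^*$. This is exactly what the auxiliary function of [8] prevents in minimization.

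**Lemma 3.2.** *Run (2) on $A_q$ from a start as in Theorem 1.4, with any $\theta_k\in\{1,2\}$. Then $\hat\alpha_k=O(k^{-2a})$ as $k\to\infty$.*

*Proof.* *The flat coordinate.* We have
$$v_k=\nu_k+\nu_k^{q-1},\qquad v_{k+1}=v_k-\theta_k\nu_k^{q-1}.$$
If $0<v_k\le1$, then $v_k/2\le\nu_k<v_k$ and $v_{k+1}\ge\nu_k-\nu_k^{q-1}>0$. So $v_k$ is positive and decreasing, with
$$(v_k/2)^{q-1}\le v_k-v_{k+1}\le2v_k^{q-1}.$$
Convexity of $t\mapsto t^{2-q}$ gives $v_{k+1}^{2-q}\ge v_k^{2-q}+(q-2)2^{1-q}$. Therefore $v_k=O(k^{-1/(q-2)})$. Since $q>2$, it follows that $v_{k+1}\sim v_k$ and $\nu_k\sim v_k$, where $\sim$ means that the ratio tends to one.

*Aggregating five iterations.* By (8), the nonzero vectors $\xi_j,\dots,\xi_{j+4}$ turn in one direction by steps of $45^\circ$ or $90^\circ$, for a total of at least $180^\circ$. No open half-plane through the origin contains all five. Hence some convex combination of them is zero.

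Use these weights to form an aggregate. Since $g_i=(J\xi_i,\nu_i^{q-1})$, it has
$$\bar x=(0,\bar\nu),\qquad\bar g=(0,\bar\gamma),\qquad\text{with }\bar\nu\sim v_j\text{ and }\bar\gamma\sim v_j^{q-1}\text{ as }j\to\infty.$$
The first block contributes nothing to $e$, because $J$ is skew-symmetric. Both $\nu_i$ and $\nu_i^{q-1}$ decrease in $i$, and their sum is $v_i$. So each varies by at most $v_j-v_{j+4}\le8v_j^{q-1}$ over the window. Thus $\sqrt e\le8v_j^{q-1}$.

*Comparing two windows.* For large $k$, let $j$ be the last index with $v_j\ge2v_k$. Then $j\to\infty$ and $v_j\sim2v_k$. Since $v_{k-4}\sim v_k$, we also have $j+4\le k$ for large $k$.

Take the first aggregate from the window starting at $j$, and the second from the window ending at $k$. Then
$$d=\bar\nu-\bar\nu'-e'/\bar\gamma'-\sqrt e=(1+o(1))v_k-O(v_k^{q-1})\sim v_k,$$
while $\|\bar g\|+\sqrt e=O(v_k^{q-1})$. Hence $\hat\alpha_k=O(v_k^{q-p})=O(k^{-2a})$. ∎

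By Lemma 3.2, rule (10) selects $\theta_k=2$ for all large $k$. The observation following (8) now completes the proof of Theorem 1.4.

**Faster Rates Do Not Help.** Take $p=2$ and fix $q>2$ and a start as above. With $\theta_k\equiv2$, Lemma 3.2 provides constants $C,k_0$ such that $\hat\alpha_k<C/k$ for all $k\ge k_0$.

Now take any method satisfying (A1) and (A3) with $p=2$. Precede it by reflections, which stop at the first $k\ge k_0$ with $\hat\alpha_k\ge C/k$, and then start it from $z_0$. By Lemma 3.1, its rate increases only by an additive $O(1+1/\alpha)$. On (3), from the fixed start, the combined method reflects forever and does not converge.

## 4 Application to the Proximal Point and Forward Methods

In this section $D$ is the initial distance and $\kappa_0=L/(\alpha D^{q-1})$. When $\epsilon=D/8$ and $q\in[1,2]$, the numbers $\kappa_0$ and $\kappa$ differ by a factor of at most $8$.

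**Theorem 4.1.** *Let $1\le q\le2$ and $L=D/\rho$. Under $(\alpha,q)$-growth, the proximal point method finds an $\epsilon$-solution $x_k$ with*
$$k\le(2\kappa_0D/\epsilon)^{2/(3-q)}.$$
*Conversely, if $\kappa_0\ge400$, there is an $S_{\omega,r}$ with $(\alpha,q)$-growth on which (2), with any relaxations $\theta_k\in[0,2]$, needs $k\ge\kappa_0^{2/(3-q)}/76$ to find a $D/2$-solution.*

*Proof.* With $\theta_k=1$, the decrease in (4) is $\Delta_k=2\rho\langle g_k,x_k\rangle+\rho^2\|g_k\|^2$. Lemma 1.1, or (1) directly when $q=2$, gives
$$\rho\alpha\|x_k\|\le2\Delta_k^{2-q}\Delta_k^{(q-1)/2}=2\Delta_k^{(3-q)/2}.$$
So $\Delta_k\ge(\rho\alpha\epsilon/2)^{2/(3-q)}$ until an $\epsilon$-solution is found. The upper bound follows from $\sum_k\Delta_k\le D^2$.

For the lower bound, let $\delta=\kappa_0^{-1/(3-q)}\le1/20$. Take $\omega=\delta/\rho$ and $r=\delta D$, so that $\omega r^{2-q}=\alpha$. By (7), $\rho\|g_k\|\le5\delta D$ and $\rho\langle g_k,x_k\rangle\le2\delta^2D^2$. Each decrease in (4) is therefore at most $33\delta^2D^2$.

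If $\|x_k\|\le D/2$, then $\|z_k\|\le3D/4$. This requires $33\delta^2k\ge7/16$, so $k\ge1/(76\delta^2)$. ∎

**Theorem 4.2.** *Let $1\le q<2$, and consider operators with $(\alpha,q)$-growth that are bounded by $L$ on $B(x^*,D)$. With $\kappa=L/(\alpha\epsilon^{q-1})$ and a suitable constant stepsize, the forward method finds an $\epsilon$-solution $x_k$ with*
$$k\le(D/\epsilon)^2(2\kappa)^{2/(2-q)}.$$
*Conversely, if $\kappa_0\ge5$, there is such an operator on which every choice of stepsizes needs $k\ge\frac3{16}(\kappa_0/5)^{2/(2-q)}$ to find a $D/2$-solution.*

*Proof.* Let $\ell=\epsilon(2\kappa)^{-1/(2-q)}$ and $\gamma_k=\ell/L$. While $\epsilon<\|x_k\|\le D$, inequality (5) with exponent $q$ gives $\langle g_k,x_k\rangle\ge L\ell$. Then $\|x_{k+1}\|^2\le\|x_k\|^2-\ell^2$, which proves the upper bound.

For the lower bound, take $\omega=L/(5D)$ and $r=D(5/\kappa_0)^{1/(2-q)}\le D$. Then $S_{\omega,r}$ has $(\alpha,q)$-growth, and (7) bounds it by $L$ on the ball. For any of its pairs with $x\ne0$ and any real $\gamma$, (7) also gives
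$$\|x-\gamma g\|^2\ge\|x\|^2-\frac{\langle g,x\rangle^2}{\|g\|^2}\ge\|x\|^2-4r^2.$$
Reaching distance $D/2$ therefore takes at least $3D^2/(16r^2)$ iterations. ∎

The two infinite entries of the table come from the classical example $A=\alpha J$, which has $(\alpha,2)$-growth; see [7]. On it, forward steps never decrease $\|x_k\|$. Reflections keep $\|x_k\|=D/\sqrt{1+\rho^2\alpha^2}$, which exceeds $D/8$ when $\kappa$ is large.
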